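\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\lb}{\lambda}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Sharp bounds for an individual singular value]
{Sharp bounds for an individual singular value in column subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a matrix with $p$ unit columns and let $k\le r\le N\le p/\|X\|^2$ be positive integers. How large can one make the $k$-th singular value of a submatrix with $r$ columns, the submatrix being allowed to depend on $k$? Restricted invertibility is the case $k=r$. We show that for $k\le (r+1)/2$ the best guarantee for the squared singular value is exactly $1-(k-1)/N$. For every $k$ one can guarantee the smaller of $1-k/N$ and a Marchenko--Pastur quantile, and this is asymptotically optimal when $k,r,N$ grow proportionally. The first result comes from an inequality for all Hermitian matrices of order at least $2k-1$: the median eigenvalue of some principal submatrix of order $2k-1$ is at least the mean of all but the $k-1$ largest eigenvalues of the matrix.
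\end{abstract}

\maketitle

{\bf keywords:} Column subset selection, Restricted invertibility, Intermediate singular values.

\section{Introduction}

Throughout, $X\in\R^{n\times p}$ has columns of Euclidean norm one and $\|X\|$ is its operator norm, so that $p/\|X\|^2$ is its stable rank. For $S\subset\{1,\dots,p\}$, the matrix $X_S$ consists of the columns indexed by $S$. The eigenvalues of a Hermitian matrix $G$ are written $\lb_1(G)\ge\lb_2(G)\ge\cdots$, and $G_S$ is its principal submatrix indexed by $S$. The notation $G\succeq G'$ means that $G-G'$ is positive semidefinite.

Most results on column selection concern the two extreme singular values of $X_S$. Chr\'etien and Darses \cite{CD} proposed to bound each singular value individually. We ask how good such an individual bound can be. For integers $1\le k\le r\le N$, set
\[
\Lambda(k,r,N)=\inf_X\ \max_{|S|=r}\ \lb_k(X_S^\top X_S),
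\]
where the infimum is over all matrices $X$, of any size, with unit columns and stable rank at least $N$. The problem is to compute $\Lambda$.

Our solution has three ingredients:
\begin{enumerate}
\item a known rule for deleting columns, which replaces $\lb_k$ by the $k$-th root of a derivative of the characteristic polynomial;
\item a variational argument, which reduces the study of this root to spectra with two distinct eigenvalues;
\item a comparison of tridiagonal matrices, whose inertia counts the roots for such spectra.
\end{enumerate}

\subsection{Historical background}

The case $k=r$ is the restricted invertibility problem of Bourgain and Tzafriri \cite{BT}. Its asymptotically sharp form is due to Spielman and Srivastava.

\begin{theo}[\cite{SS}]\label{SS}
If $r\le N\le p/\|X\|^2$, there is a set $S$ of size $r$ with $\lb_r(X_S^\top X_S)\ge(1-\sqrt{r/N})^2$.
\end{theo}

Youssef \cite{Y} controlled both extreme singular values at once. Naor and Youssef went beyond the stable rank, using the tail of the spectrum.

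\begin{theo}[\cite{NY}]\label{NY}
There is an absolute constant $c>0$ such that, if $k<\ell\le{\rm rank}\,X$, some set $S$ of size $k$ satisfies
\[
\lb_k(X_S^\top X_S)\ge c\,\frac{\ell-k}{\ell}\cdot\frac1p\sum_{j\ge\ell}\lb_j(X^\top X).
\]
\end{theo}

Marcus, Spielman and Srivastava \cite{MSS} and Ravichandran \cite{R} sharpened Theorem \ref{SS} by the method of interlacing polynomials. This method compares any one eigenvalue with the corresponding root of an average polynomial \cite[Theorem 2.7]{MSS}, which is a Jacobi polynomial when $X$ is a tight frame. However, these papers estimate only the extreme roots.

For intermediate indices, the lower bounds stated in \cite{CD} have the form $1-O(\sqrt{k\log r/N})$ when $r\log r$ is small compared with $N$, with one set $S$ serving all $k$. For a single $k$, Theorem \ref{SS} and Cauchy interlacing give $\Lambda(k,r,N)\ge(1-\sqrt{k/N})^2$. This is the best explicit bound on $\Lambda$ that we know of, and it draws no benefit from the $r-k$ additional columns.

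\subsection{Our contribution}

Our first result says that, with $k-1$ additional columns, the mean of the tail of the spectrum is reached with no loss at all.

\begin{theo}\label{median}
Let $G$ be a real or complex Hermitian matrix of order $p\ge 2k-1$. There is a set $S$ of size $2k-1$ such that
\[
\lb_k(G_S)\ \ge\ \tau_k(G):=\frac1{p-k+1}\sum_{j=k}^p\lb_j(G).
\]
\end{theo}

For $k=1$, this says that some diagonal entry is at least the mean eigenvalue. In contrast with Theorem \ref{NY}, the constant is $1$ and the tail starts at $k$. Equality can occur for all $S$. The size $2k-1$ cannot be reduced for any $k\ge2$ in the complex case, and cannot be replaced by $(2-\e)k$ in the real case (Section \ref{examples}).

To treat the smaller singular values, recall that for $0<\beta\le1$ the Marchenko--Pastur law ${\rm MP}_\beta$ has density
\[
\frac{\sqrt{(v_+-v)(v-v_-)}}{2\pi\beta v}\quad\text{on }[v_-,v_+],\qquad v_\pm=(1\pm\sqrt\beta)^2 .
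\]
For $0\le\kappa\le1$, define $\xi_\beta(\kappa)\in[v_-,v_+]$ by ${\rm MP}_\beta([\xi_\beta(\kappa),\infty))=\kappa$.

\begin{theo}\label{main}
Let $1\le k\le r\le N\le p/\|X\|^2$, where $k,r,N$ are integers, and set $\beta=r/N$. There are sets $S$ and $S'$ of size $r$ such that
\begin{align}
\lb_k(X_S^\top X_S)&\ \ge\ \min\Big\{1-\frac kN,\ \xi_\beta\Big(\frac kr\Big)\Big\},\label{lower}\\
\lb_k(X_{S'}^\top X_{S'})&\ \le\ \max\Big\{1+3\beta,\ \xi_\beta\Big(\frac{k-1}r\Big)\Big\}.\label{upper}
\end{align}
\end{theo}

For $k=r$, the bound \eqref{lower} is that of Theorem \ref{SS}. Our two lower bounds answer the question above.

\begin{theo}\label{value}
Let $1\le k\le r\le N$ be integers.
\begin{enumerate}
\item[(i)] If $r\ge2k-1$, then $\Lambda(k,r,N)=1-(k-1)/N$.
\item[(ii)] If $N\to\infty$, $r/N\to\beta\in(0,1]$ and $k/r\to\kappa\in(0,1]$, then
\[
\Lambda(k,r,N)\longrightarrow\min\{1-\kappa\beta,\ \xi_\beta(\kappa)\}.
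\]
\end{enumerate}
\end{theo}

For small $\beta$, the behaviour thus changes at the median: the unavoidable loss is $\kappa\beta$ when $\kappa\le1/2$, and of order $\sqrt\beta$ for fixed $\kappa>1/2$. There are two worst cases. One is a Gaussian matrix, as for restricted invertibility. The other has a Gram matrix which differs from a multiple of the identity by a matrix of rank $k-1$.

The upper bound \eqref{upper} is asymptotically optimal when $0<\kappa<1$ and $\xi_\beta(\kappa)\ge1+3\beta$; we do not determine the best upper bound in general. Unlike in \cite{CD}, our sets depend on $k$. A consequence valid for a single ordering of the columns is given in Section \ref{open}.

\section{Proof of Theorem \ref{median}}

For $\mu\in\R^p$ and $0\le r\le p$, let $f(z)=\prod_j(z-\mu_j)$ and
\[
q_r(z;\mu)=\frac{f^{(p-r)}(z)}{(p-r)!}=e_r(z-\mu_1,\dots,z-\mu_p),
\]
where $e_r$ is the elementary symmetric polynomial. Its roots $\rho_{1,r}(\mu)\ge\dots\ge\rho_{r,r}(\mu)$ lie in $[\min\mu_j,\max\mu_j]$. We use the classical fact that differentiation preserves the interlacing of real-rooted polynomials \cite{RS}.

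\subsection{Choosing the columns}

The following lemma is the argument of \cite[Theorem 2.3]{R}, applied to the $k$-th root as in \cite{MSS}.

\begin{lemm}\label{select}
Let $G$ be Hermitian with spectrum $\mu\in\R^p$, and let $k\le r\le p$. There is a set $S$ of size $r$ with $\lb_k(G_S)\ge\rho_{k,r}(\mu)$.
\end{lemm}

\begin{proof}
Let $\chi_S$ be the characteristic polynomial of $G_S$, and suppose $|S|>r$. The polynomials $\chi_{S\setminus\{i\}}$, $i\in S$, interlace $\chi_S$, and their sum is $\chi_S'$. Differentiating $|S|-r-1$ times gives polynomials of degree $r$ with a common interlacing and with sum $\chi_S^{(|S|-r)}$. By \cite[Lemma 2.11]{MSS}, one member of such a family has its $k$-th root at least as large as that of the sum. Hence some index can be deleted from $S$ without decreasing $\rho_{k,r}$ of the spectrum of $G_S$. Start from $\{1,\dots,p\}$ and delete until $r$ indices remain.
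\end{proof}

\subsection{Reducing to two eigenvalues}

Let $-\infty\le a<b<\infty$. Let $\Delta$ be the set of $\mu\in\R^p$ with $a\le\mu_j\le b$ for all $j$ and with a prescribed sum. It is compact, and we assume that it is not empty. Call $\mu\in\Delta$ \emph{special} if its coordinates smaller than $b$ are all equal, or if at most one coordinate lies in $(a,b)$.

\begin{lemm}\label{reduce}
If $\rho_{k,r}\ge x$ at all special points, then $\rho_{k,r}\ge x$ on $\Delta$.
\end{lemm}

The proof moves two coordinates at a time, as Hoeffding \cite{H} did for sums of Bernoulli variables.

\begin{proof}
For $r=1$ the root is the mean, which is constant on $\Delta$. Let $r\ge2$. Fix $z$ with ${\rm Im}\,z>0$ and consider the potential
\[
\Phi_r(\mu)=\sum_{j=1}^r\arg(z-\rho_{j,r}(\mu)),\qquad \arg\in(0,\pi).
\]
It is a continuous argument of $q_r(z;\mu)$. Write $\mu^i$ and $\mu^{ij}$ for $\mu$ with the indicated coordinates removed. Since $f/(z-\mu_i)$ interlaces $f$, the polynomial $q_{r-1}(\cdot\,;\mu^i)$ interlaces $q_r(\cdot\,;\mu)$. As $\arg(z-\rho)$ increases with $\rho$, this gives
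\[
0<\Phi_r(\mu)-\Phi_{r-1}(\mu^i)<\pi,\qquad\text{hence}\qquad
\frac{\partial\Phi_r}{\partial\mu_i}=-{\rm Im}\,\frac{q_{r-1}(z;\mu^i)}{q_r(z;\mu)}>0 .
\]
This holds in every positive degree, and $\Phi_0=0$.

Among the minimizers of $\Phi_r$ on $\Delta$, choose $\mu$ with $\sum\mu_j^2$ least. For $i\ne j$, set
\[
\alpha_{ij}=\Phi_r(\mu)-\Phi_{r-2}(\mu^{ij})\in(0,2\pi).
\]
If we change $\mu_i,\mu_j$ so that their sum is preserved and their product increases by $\e$, then $q_r(z;\mu)$ becomes
\[
q_r(z;\mu)+\e\,q_{r-2}(z;\mu^{ij})=q_r(z;\mu)\big(1+\e\,c\,e^{-{\rm i}\alpha_{ij}}\big),\qquad c>0 .
\]
We draw two conclusions.
\begin{enumerate}
\item[(a)] If $\mu_i\ne\mu_j$, then $\alpha_{ij}>\pi$. Otherwise a small $\e>0$ would lower $\sum\mu_j^2$ without raising $\Phi_r$.
\item[(b)] If $\mu_i,\mu_j\in(a,b)$, then $\alpha_{ij}\le\pi$. Otherwise a small $\e<0$ would lower $\Phi_r$.
\end{enumerate}
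So the coordinates lying in $(a,b)$ are all equal. Suppose that there are two of them, $\mu_i$ and $\mu_j$, and also a coordinate $\mu_l=a$. Up to order, $\mu^{lj}$ is obtained from $\mu^{ij}$ by raising $a$ to $\mu_i$. Hence $\alpha_{lj}\le\alpha_{ij}\le\pi$, contradicting (a). Thus $\mu$ is special.

Consequently $\Phi_r\ge k\arg(z-x)$ on all of $\Delta$, for every $z$. Fix a point of $\Delta$, and let $z$ tend to a real number $x'<x$ which is not one of its roots $\rho_{j,r}$. The inequality shows that at least $k$ roots exceed $x'$. Finally let $x'$ tend to $x$.
\end{proof}

\subsection{Counting the roots}

Tridiagonal matrices below are symmetric, and indexed by $0,\dots,r-1$ unless stated otherwise.

\begin{lemm}\label{tri}
Suppose that all $\mu_j$ belong to $\{x-A,x+B\}$, where $A,B>0$, and set $\gamma=\sum_j(\mu_j-x)$. Then $\rho_{k,r}(\mu)\ge x$ if and only if $\lb_k(T)\ge0$, where $T$ is the tridiagonal matrix with
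\[
T_{jj}=\gamma-(B-A)j,\qquad T_{j-1,j}=\sqrt{ABj(p-j+1)} .
\]
\end{lemm}

\begin{proof}
Write $P(w)=\prod_j(1+(\mu_j-x)w)=\sum_jE_jw^j/j!$. Then
\[
(-1)^rq_r(x-u;\mu)=\sum_{j=0}^r\binom{p-j}{r-j}\frac{E_j}{j!}\,u^{r-j}.
\]
Descartes' rule is exact for real-rooted polynomials. So the number of roots of $q_r$ below $x$ is the number of sign changes of $E_0,\dots,E_r$, zeros being ignored. On the other hand, the identity $(1+Bw)(1-Aw)P'=(\gamma-ABpw)P$ gives
\[
E_{j+1}=(\gamma-(B-A)j)E_j-ABj(p-j+1)E_{j-1}.
\]
Thus the $E_j$ are the leading principal minors of $T$. Since the entries $T_{j-1,j}$ are nonzero, these minors form a Sturm sequence, and their sign changes count the negative eigenvalues of $T$.
\end{proof}

We shall compare tridiagonal matrices through diagonal congruences, which preserve inertia. The scaling factors come from the following fact, which is immediate by induction:
\begin{equation}\label{scale}
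\text{if }1\ge c_1\ge c_2\ge\dots>0,\quad D_0=1,\quad D_{j-1}D_j=c_j,\qquad\text{then }c_j\le D_j\le1 .
\end{equation}

\subsection{Controlling the median eigenvalue}

Set $K=k-1$ and $r=2K+1$. Subtracting a multiple of the identity, assume $\tau_k(G)=0$. If $\lb_k(G)=0$, then $G\succeq0$ and any $S$ works. Otherwise, rescale so that $\lb_k(G)=1$. Lower the $K$ largest eigenvalues to $1$, keeping the eigenvectors. This can only decrease $\lb_k(G_S)$. The spectrum now satisfies $\mu_j\le1$ and $\sum\mu_j=K$.

By Lemmas \ref{select} and \ref{reduce}, with $a=-\infty$ and $b=1$, it suffices to prove $\rho_{k,r}(\mu)\ge0$ when moreover all $\mu_j$ belong to $\{-A,1\}$. This is clear if $A\le0$, so let $A>0$. Let $T$ be given by Lemma \ref{tri} with $x=0$, $B=1$ and $\gamma=K$, and put $b_j=T_{j-1,j}$.

Relabel the indices by $i=j-K\in\{-K,\dots,K\}$. The $i$-th diagonal entry of $T$ is at least $-i$. Hence $T\succeq T_0$, where $T_0$ has diagonal entries $-i$ and the same off-diagonal entries as $T$. For $1\le i\le K$, the ratio of two mirror off-diagonal entries is $c_i=b_{K+1-i}/b_{K+i}$, and
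\[
c_i^2=\frac{(g-u)(h+u)}{(g+u)(h-u)},\qquad u=i-\tfrac12,\quad g=K+\tfrac12,\quad h=p+1-g\ge g .
\]
As a function of $u\in[0,g)$, this fraction equals $1$ at $0$ and has logarithmic derivative
\[
\frac{2h}{h^2-u^2}-\frac{2g}{g^2-u^2}\le0 .
\]
So \eqref{scale} applies and provides $D_1,\dots,D_K\in(0,1]$. Put $D_i=1$ for $i\le0$ and $D={\rm diag}(D_i)$.

The off-diagonal part of $DT_0D$ is invariant under $i\mapsto-i$, and its diagonal entries are $-iD_i^2\ge-i$. Let $T_1$ have the same off-diagonal part and diagonal entries $-i$, so that $DT_0D\succeq T_1$. The orthogonal map $(v_i)\mapsto((-1)^iv_{-i})$ conjugates $T_1$ to $-T_1$. The median eigenvalue $\lb_k(T_1)$ is therefore zero, and $\lb_k(T)\ge0$. Theorem \ref{median} follows. \qed

\section{Proof of Theorem \ref{main}}

Fix $r$. For $m>0$ and $s\ge0$, let $\pi\cA(m,s)$ be the area of the intersection of two discs of radii $\sqrt m$ and $\sqrt r$ whose centres are at distance $\sqrt s$. The derivative of this area with respect to the distance is minus the length of the common chord. Therefore
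\begin{equation}\label{area}
\cA(m,s)=\int_s^\infty\frac{\sqrt{\big(4r\sigma-(\sigma-m+r)^2\big)_+}}{2\pi\sigma}\,d\sigma,
\qquad \cA(N,Nx)=r\,{\rm MP}_\beta([x,\infty)).
\end{equation}

\subsection{A model tridiagonal matrix}

For $m,s>0$, let $C(m,s)$ be the tridiagonal matrix with
\[
C_{jj}=m-s-j,\qquad C_{j-1,j}=\sqrt{sj}.
\]

\begin{lemm}\label{model}
The matrix $C(m,s)$ has at least $\lfloor\cA(m,s)\rfloor$ nonnegative eigenvalues. If $m\ge r$, it has at least $\lfloor r-\cA(m,s)\rfloor$ nonpositive eigenvalues.
\end{lemm}

The proof is a classical Sturm comparison for Laguerre polynomials; see \cite{Sz} for the formulas and \cite{Ma} for the convexity device.

\begin{proof}
Fix $m$. As in Lemma \ref{tri}, the leading principal minors of $C(m,\sigma)$ are the coefficients $E_j(\sigma)$ in
\[
(1+w)^me^{-\sigma w}=\sum_jE_j(\sigma)w^j/j! .
\]
In particular $E_r'=-rE_{r-1}$. At a zero $\sigma>0$ of $E_r$, a simple eigenvalue $\lb$ vanishes. Let $v$ be its unit eigenvector, which has $v_{r-1}\neq0$, and let $\Pi$ be the product of the other eigenvalues. Then $E_{r-1}=\Pi v_{r-1}^2$ and $E_r'=\Pi\lb'$, so $\lb'=-rv_{r-1}^2<0$. Thus the eigenvalues cross zero only downwards as $\sigma$ increases. It suffices to find $\lfloor\cA(m,s)\rfloor$ zeros of $E_r$ in $(s,\infty)$ and, if $m\ge r$, $\lfloor r-\cA(m,s)\rfloor$ zeros in $(0,s)$.

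Now $E_r/r!$ is the Laguerre polynomial of degree $r$ and parameter $\alpha=m-r$, so
\[
\sigma E_r''+(\alpha+1-\sigma)E_r'+rE_r=0 .
\]
In the variable $u=\log\sigma$, the function $Y=\sigma^{\alpha/2}e^{-\sigma/2}E_r(\sigma)$ solves $Y''+QY=0$, where
\[
4Q=(4r+2)\sigma-(\sigma-\alpha)^2=(\sigma_+-\sigma)(\sigma-\sigma_-),\qquad
\sigma_\pm=\Big(\sqrt{m+\tfrac12}\pm\sqrt{r+\tfrac12}\Big)^2 .
\]
On the interval where $Q>0$, both factors are log-concave functions of $u$. Hence $W=Q^{-1/4}$ is convex there. The functions $Z=W\sin(\int\sqrt Q\,du+{\rm const})$ solve
\[
Z''+(Q-W''/W)Z=0 .
\]
By Sturm's comparison theorem, $Y$ vanishes in $(u_1,u_2]$ whenever $Q>0$ on $[u_1,u_2]$ and $\int_{u_1}^{u_2}\sqrt Q\,du=\pi$. So an open interval on which $\frac1\pi\int\sqrt{Q_+}\,du$ exceeds an integer $\ell$ contains at least $\ell$ zeros.

Finally, $4Q>4r\sigma-(\sigma-m+r)^2$. By \eqref{area}, the quantity $\frac1\pi\int\sqrt{Q_+}\,du$ over $\sigma>s$ exceeds $\cA(m,s)$ whenever the latter is positive. Likewise, over $\sigma<s$ it exceeds $\cA(m,0)-\cA(m,s)$ whenever the latter is positive, and $\cA(m,0)=r$ if $m\ge r$.
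\end{proof}

\subsection{An inequality for overlapping discs}

The next lemma is the reason why only two terms compete in \eqref{lower}.

\begin{lemm}\label{lens}
Let $t>0$ and $F(s)=\cA(s+t,s)$. If $0\le s\le s_0$, then $F(s)\ge\min\{t,F(s_0)\}$.
\end{lemm}

\begin{proof}
We may assume that $s$ minimizes $F$ on $[0,s_0]$ and that $s<s_0$. Put $m=s+t$. If one disc contains the other, which is the case when $s=0$, then $F(s)=\min\{m,r\}\ge\min\{t,F(s_0)\}$.

Otherwise the two circles cross, because $s<m$, and $F'(s)=0$. Consider the triangle formed by the centres and a crossing point. Let $\phi,\psi,\chi$ be its angles opposite to the sides $\sqrt r,\sqrt m,\sqrt s$, and let $h=\sqrt m\sin\phi=\sqrt r\sin\psi$ be half the common chord. Then
\[
\sqrt s=h(\cot\phi+\cot\psi),\qquad \pi F=m\phi+r\psi-h\sqrt s,\qquad \pi F'=\phi-h/\sqrt s .
\]
Hence $h=\phi\sqrt s$ and $\pi F=t\phi+r\psi$. To conclude that $F(s)\ge t$, we must show
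\begin{equation}\label{goal}
\frac tr\le\frac{\psi}{\pi-\phi}.
\end{equation}
We have $\cot\psi=1/\phi-\cot\phi\ge\phi/3$, by the Taylor expansion of the cotangent. From $t=h^2(\sin^{-2}\phi-\phi^{-2})$ and $r=h^2\sin^{-2}\psi$ we get
\[
\frac tr=1-\frac{2\cot\psi}{\phi(1+\cot^2\psi)}=1-\frac{\sin2\psi}{\phi}.
\]

If $\psi\ge\pi/3$, then $0<\cot\psi\le1/\sqrt3$, and so $t/r\le1/2$. Also $\psi>\chi$, since $m>s$. As $\psi+\chi=\pi-\phi$, this proves \eqref{goal}.

If $\psi\le\pi/3$, we use $\sin\chi=\sin\phi\sin\psi\,(\cot\phi+\cot\psi)=\sin\phi\sin\psi/\phi$. Since $\chi<\pi-\phi$ and $\sin u/u$ decreases on $(0,\pi)$,
\[
\frac{\chi}{\pi-\phi}\le\frac{\sin\chi}{\sin\phi}=\frac{\sin\psi}{\phi}\le\frac{\sin2\psi}{\phi}=1-\frac tr ,
\]
which is again \eqref{goal}.
\end{proof}

\subsection{Controlling an eigenvalue from below}

Set $L=p/N$. The spectrum of $X^\top X$ belongs to
\[
\Delta=\Big\{\mu\in[0,L]^p:\ \sum\mu_j=p\Big\}.
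\]
Since $p=NL$ with $N$ an integer, no point of $\Delta$ has exactly one coordinate in $(0,L)$. So each special point has its coordinates in $\{y,L\}$ for some $y\ge0$. In what follows, $D={\rm diag}(D_j)$ is given by \eqref{scale} with $c_j=(1-(j-1)/p)^{1/2}$, so that $1-j/p\le D_j^2\le1$.

Let $x<1$ be the right-hand side of \eqref{lower}. By Lemmas \ref{select} and \ref{reduce}, it suffices to prove $\rho_{k,r}\ge x$ at a special point, and we may assume $y<x$. Let $T$ be given by Lemma \ref{tri} with $A=x-y$, $B=L-x$ and $\gamma=p(1-x)$. With $t=N(1-x)$ and $s=NAB/L\le Nx$, we have
\[
\frac{T_{jj}}L\ge t-j+\frac{jx}L,\qquad \frac{T_{j-1,j}}L=c_j\sqrt{sj}.
\]
We claim that
\begin{equation}\label{compare}
T/L\ \succeq\ D\,C(s+t,s)\,D .
\end{equation}
The off-diagonal entries agree, and the diagonal entries on the right are $D_j^2(t-j)$. For $j\le t$ these are at most $t-j$. For $j>t$ we have $j-t\le N-t=Nx$, and so
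\[
D_j^2(t-j)\le t-j+\frac{j(j-t)}p\le t-j+\frac{jx}L .
\]
This proves \eqref{compare}.

By the choice of $x$ and by \eqref{area}, we have $t\ge k$ and $\cA(Nx+t,Nx)=\cA(N,Nx)\ge k$. Lemma \ref{lens}, with $s_0=Nx$, gives $\cA(s+t,s)\ge k$. Lemma \ref{model} and \eqref{compare} now give $\lb_k(T)\ge0$, and \eqref{lower} follows.

\subsection{Controlling an eigenvalue from above}

Let $x$ now be the right-hand side of \eqref{upper}. We apply Lemmas \ref{select} and \ref{reduce} to $-X^\top X$ and $-\Delta$, with the index $r-k+1$ and the threshold $-x$. A special point has its coordinates in $\{-y,0\}$ for some $y\le L$, and we may assume $y>x$. Lemma \ref{tri}, with $A=y-x$, $B=x$ and $\gamma=p(x-1)$, gives a matrix $T$ with
\[
T_{jj}=p(x-1)-(x-A)j,\qquad T_{j-1,j}=\sqrt{AL}\;c_j\sqrt{Nxj}.
\]
Since $x\le L-A$ and $N(x-1)\ge3r$,
\[
T_{jj}-\frac{A+L}2\big(N(x-1)+j\big)=\frac{L-A}2\big(N(x-1)-j\big)-jx\ge\frac{L-A}2\big(N(x-1)-3j\big)\ge0 .
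\]
Hence $T_{jj}\ge\sqrt{AL}\,D_j^2(N(x-1)+j)$. With $\widetilde D={\rm diag}((-1)^jD_j)$, this means that
\[
T/\sqrt{AL}\ \succeq\ -\widetilde D\,C(N,Nx)\,\widetilde D .
\]
By \eqref{area}, $\cA(N,Nx)\le k-1$. Lemma \ref{model} shows that $T$ has at least $r-k+1$ nonnegative eigenvalues. This proves \eqref{upper} and Theorem \ref{main}. \qed

\section{Three examples and an open question}\label{examples}

If $p/\|X\|^2\ge N\ge k$, then
\begin{equation}\label{tail}
\tau_k(X^\top X)\ge\frac{p-(k-1)\|X\|^2}{p-k+1}\ge1-\frac{k-1}N .
\end{equation}
Enlarging $S$ does not decrease $\lb_k$. So Theorems \ref{median} and \ref{main} give the lower bounds in Theorem \ref{value}. The first two examples give the matching upper bounds.

\subsection{A perturbation of low rank}

Let $k\ge2$ and $0<\theta<(k-1)/N$. Let $J$ be block diagonal, with $k-1$ blocks of order $M$ whose entries all equal $1$. Then $G=(1-\theta)I+\theta J$ is the Gram matrix of a family of unit vectors, with stable rank
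\[
\frac{(k-1)M}{1-\theta+\theta M}.
\]
This exceeds $N$ when $M$ is large. Since $J\succeq0$ has rank $k-1$, every $S$ with $|S|\ge k$ satisfies
\[
\lb_k(G_S)=1-\theta=\tau_k(G).
\]
So Theorem \ref{median} is an equality here. Letting $\theta$ increase to $(k-1)/N$, we obtain $\Lambda(k,r,N)\le1-(k-1)/N$ for all $r$. For $k=1$ the same follows from $X=I$. This proves Theorem \ref{value}(i).

\subsection{Gaussian matrices}

It is known that these show the sharpness of Theorem \ref{SS}; see \cite[Section 1]{MSS}. We use standard facts on random matrices and on Gaussian concentration \cite{AGZ}.

Let $k,r,N$ be as in Theorem \ref{value}(ii), first with $\kappa<1$. Fix $\eta>0$ and an integer $M$ with $(1+M^{-1/2})^2<1+\eta$. Set $n=\lceil(1+\eta)N\rceil$ and $p=Mn$. Let $\Gamma\in\R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries, and obtain $X$ by normalizing its columns. With probability tending to one, all columns of $\Gamma$ have norm $1+o(1)$ and $\|\Gamma\|\le1+\sqrt M+o(1)$. Then $p/\|X\|^2\ge N$, and the singular values of $X_S$ and $\Gamma_S$ agree up to a factor $1+o(1)$, uniformly in $S$.

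Let $\varphi$ be bounded and $1$-Lipschitz, and let $|S|=r$. By the Hoffman--Wielandt inequality, the average of $\varphi$ over the singular values of $\Gamma_S$ is an $(rn)^{-1/2}$-Lipschitz function of $\sqrt n\,\Gamma$. It therefore deviates from its mean by $\e$ with probability at most $2e^{-\e^2rn/2}$, whereas there are at most $2^{Mn}$ sets $S$. By the Marchenko--Pastur theorem, the spectral distribution of $X_S^\top X_S$ thus tends in probability to ${\rm MP}_{\beta/(1+\eta)}$, uniformly in $S$. This law has a positive density inside its support, so
\begin{equation}\label{gauss}
\max_{|S|=r}\big|\lb_k(X_S^\top X_S)-\xi_{\beta/(1+\eta)}(\kappa)\big|\longrightarrow0\quad\text{in probability}.
\end{equation}
Letting $\eta\to0$ gives $\limsup\Lambda(k,r,N)\le\xi_\beta(\kappa)$. The case $\kappa=1$ follows, since $\Lambda$ is nonincreasing in $k$ and $\xi_\beta$ is continuous. Together with the first example, this proves Theorem \ref{value}(ii).

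The limit \eqref{gauss} also shows that the term $\xi_\beta$ in \eqref{upper} cannot be improved asymptotically. Finally, fix $\kappa\in(1/2,1)$. As $\beta\to0$, the ratio $(\xi_\beta(\kappa)-1)/\sqrt\beta$ tends to a negative quantile of the semicircle law. So $\xi_\beta(\kappa)<1-\beta$ for small $\beta$. By \eqref{tail} and \eqref{gauss}, Theorem \ref{median} fails for real matrices if $2k-1$ is replaced by $(2-\e)k$.

\subsection{Conference matrices}

For arbitrarily large $p$, Paley's construction gives a real skew-symmetric matrix $H$ of order $p$, with off-diagonal entries $\pm1$, such that $HH^\top=(p-1)I$. The Hermitian matrix $G=I+{\rm i}H/\sqrt{p-1}$ has trace $p$ and eigenvalues $0$ and $2$, so $\tau_k(G)\ge1-2(k-1)/p$.

Fix $k\ge2$ and let $|S|=2k-2$. Reduction modulo $2$ shows that $\det H_S$ is odd. Hence the eigenvalues of ${\rm i}H_S$ are nonzero, and they come in opposite pairs. There are finitely many possible matrices $H_S$, so for some $c_k>0$ independent of $p$ and $S$,
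\[
\lb_k(G_S)\le1-c_k/\sqrt{p-1}.
\]
This is smaller than $\tau_k(G)$ for large $p$. In the complex case, the size $2k-1$ in Theorem \ref{median} is therefore optimal for every $k\ge2$.

\subsection{A single ordering}\label{open}

For $K=1,2,4,\dots$ with $2K-1\le p$, list the columns given by Theorem \ref{median} for the index $K$, omitting repetitions. Then list the remaining columns, and let $Y_r$ consist of the first $r$ columns of the list. Given $k$, choose such a $K$ with $k\le K\le2k-1$. The columns selected for $K$ are among the first $4K$. By Cauchy interlacing and the first inequality in \eqref{tail},
\[
\lb_k(Y_r^\top Y_r)\ \ge\ 1-\frac{2(k-1)\|X\|^2}p\qquad\text{for all $k,r$ with }8k\le r\le p .
\]
In this range, one nested family as in \cite{CD} has a loss which is linear in $k\|X\|^2/p$, and is within a factor $2$ of the best possible.

We do not know whether Theorem \ref{median} itself can be made nested: can the columns always be ordered so that $\lb_k(Y_{2k-1}^\top Y_{2k-1})\ge\tau_k(X^\top X)$ for every $k\le(p+1)/2$?

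\end{document}
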